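\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sw}{\mathbb{S}_w}
\newcommand{\xt}{\tilde{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\supp}{supp}

\title{On the Number of Neurons in Minimum-Norm\\ Shallow ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An infinitely wide shallow ReLU network that fits $n$ points of $\R^d$ with least variation norm has finitely many distinct neurons [de Dios and Bruna 20]. The known bounds on their number count the activation patterns of the data. They reach $2^n$ in high dimension, and they are largest for inputs in general position.

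We show that generic inputs allow far fewer neurons. For inputs outside an algebraic hypersurface, and for all labels, every minimiser has at most $(Cn/k^2)^k$ neurons, where $k=\min\{d,\lfloor\sqrt n\rfloor\}$ and $C$ is an absolute constant. This is $2^{O(\sqrt n)}$ in every dimension. The bound holds for all smooth, effectively strictly convex, semialgebraic regularisation weights. For the variation norm it is attained on an open set of inputs, up to the value of $C$. We also determine the worst case over all inputs, which is $\Theta(n/k)^k$ with $k=\min\{d,n\}$, so the genericity assumption cannot be removed.
\end{abstract}

\section{Introduction}

A heavily overparametrised network can fit its training set in many ways, and regularisation decides which fit is learned. With one hidden layer this choice can be studied in the limit of infinite width, where the network is a measure over neurons and training is a convex problem \cite{Bac17,CB18,MMN18}. For ReLU units, weight decay becomes the total variation of that measure. It is then natural to ask how much of the unlimited width an optimal network can use.

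By the representer theorem, \emph{some} minimiser has at most $n$ neurons, where $n$ is the number of datapoints \cite{Bac17,BCC19}. Minimisers need not be unique, however, and nothing forces an algorithm to return that one. De Dios and Bruna \cite[Theorem 4.2]{dDB20} proved that \emph{every} minimiser has at most $O(n)^{O(d)}$ neurons in input dimension $d$. Their argument merges neurons that share an activation pattern, so the resulting bound is, up to a factor of two, the number of patterns. For inputs in general position this number is \cite{Cov65}
\begin{equation}\label{eq:cover}
2\sum_{j=0}^{d}\binom{n-1}{j}=\Theta(n/k)^k,\qquad k=\min\{d,n\}.
\end{equation}

In this work we find how many patterns a single minimiser can occupy. For generic inputs and arbitrary labels, the answer is
\begin{equation}\label{eq:answer}
\Theta(n/k^2)^k,\qquad k=\min\{d,\lfloor\sqrt n\rfloor\}.
\end{equation}
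The upper bound holds outside an algebraic hypersurface, and the lower bound holds on an open set (Theorem \ref{thm:main}). For $d\le\sqrt n$ this divides \eqref{eq:cover} by $\Theta(d)^d$. Beyond $d=\sqrt n$ the bound stops growing with the dimension; for $d$ proportional to $n$, it replaces $2^{\Theta(n)}$ by $2^{\Theta(\sqrt n)}$. Without genericity no such gain is possible, since we construct inputs that attain \eqref{eq:cover} up to the constant in the base (Theorem \ref{thm:worst}). We also find open sets of inputs \emph{and} labels on which the minimiser is not unique and can have $2^{\Omega(\sqrt n)}$ neurons (Proposition \ref{prop:cube}).

The upper bound starts from a dimension count. Each neuron of a minimiser imposes one equation on the inputs and on $n$ dual variables. When the inputs are generic, at most $n$ of these equations can be independent. The equations of different neurons do satisfy linear relations, and the main task is to bound the number of neurons in terms of the rank of their equations.

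\paragraph{Related Work:}
The closest results are those of \cite{dDB20} and two recent successors. Del Grande, Brune and Carioni \cite{DBC26} derive finiteness from the piecewise linearity of the dual certificate, bound the support through the regions of the data arrangement, and give conditions for uniqueness and stability. Liang, Jacobs and Mont\'ufar \cite{LJM26} study vanishing-noise limits of noisy SGD with weight decay. They bound the number of neuron directions by $2\mathcal P-1$, where $\mathcal P$ counts the linear dichotomies of the inputs; in general position this is \eqref{eq:cover} minus one. The convex reformulation of Pilanci and Ergen \cite{PE20} has led to descriptions of the whole optimal set \cite{WLP20,MP23}, to explicit datasets with a continuum of minimisers \cite{KMP24}, and to a link with zonotopes \cite{WP23} that we use in one construction. For univariate networks with a skip connection, uniqueness was proved in \cite{BF23}. We know of no earlier subexponential bound for all minimisers in high dimension, and of no earlier lower bound matching \eqref{eq:cover}.

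The Lasso with a generic design has a unique solution with at most $n$ non-zero entries \cite{Tib13}, and semialgebraic geometry has been used to study the group Lasso \cite{VDP13}. Our lower bounds show that the Lasso conclusion fails for ReLU networks. On the combinatorial side we use order shattering \cite{ARS02}, random sampling in the manner of Clarkson and Shor \cite{CS89}, and the Danzer--Gr\"unbaum theorem \cite{DG62}. The exponent $\sqrt n$ was suggested by a result of Keevash and Sudakov \cite{KS05}, by which quadratic polynomials on $2^l$ points of a Boolean cube span at least $\binom l2$ dimensions.

\section{Preliminaries}

\subsection{Shallow Networks and Regularisation Weights}

Let $X=(x_1,\dots,x_n)\in(\R^d)^n$ be the inputs. Put $D=d+1$ and $\xt_i=(x_i,1)\in\R^D$. The neuron $\theta\in\R^D$ outputs $\ip{\xt_i}{\theta}_+$ at $x_i$. Its hinge passes through $x_i$ when $\theta$ lies on the hyperplane $H_i=\xt_i^{\perp}$.

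\begin{defn}
A \emph{weight} is a positively $1$-homogeneous function $w:\R^D\to[0,\infty)$ that vanishes only at $0$ and satisfies $w(\theta+\theta')<w(\theta)+w(\theta')$ unless $\theta,\theta'$ lie on a common ray from the origin. It is \emph{regular} if it is semialgebraic and $C^1$ away from $0$.
\end{defn}

The strict inequality is the effective strict convexity of \cite{dDB20}. The main example is the Euclidean norm $|\cdot|$, which corresponds to the variation norm and to weight decay. It is regular, as are all ellipsoidal norms and all $\ell_q$ norms with rational $q\in(1,\infty)$.

Let $\Sw=\{w=1\}$. We study the following problem over signed Radon measures:
\begin{equation}\label{eq:P}
\min_{\nu\in\mathcal M(\Sw)}\|\nu\|_{\mathrm{TV}}\quad\text{s.t.}\quad\int\ip{\xt_i}{\theta}_+\,d\nu(\theta)=y_i,\quad i=1,\dots,n.
\end{equation}
Let $N_w(X)$ be the largest value of $|\supp\nu|$ over all feasible labels $y$ and all minimisers $\nu$. For the Euclidean weight we write $N(X)$.

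In \cite{dDB20} the problem is posed for probability measures $\mu$ on pairs $(c,\theta)$, with cost $\int|c|w(\theta)\,d\mu$. Pushing $c\,w(\theta)\mu$ forward by $\theta\mapsto\theta/w(\theta)$ gives a measure $\nu$ with the same outputs and no larger cost, and every $\nu$ has a lift of equal cost. An optimal $\mu$ therefore projects without cancellation to an optimal $\nu$. So $N_w(X)$ bounds the effective support in the sense of \cite{dDB20}, once null neurons ($c=0$ or $\theta=0$) are disregarded.

\subsection{Dual Certificates and Contact Sets}

For $p\in\R^n$ let
\[
\eta_p(\theta)=\sum_{i=1}^np_i\ip{\xt_i}{\theta}_+,\qquad v_i=p_i\xt_i .
\]
We call $p$ a \emph{certificate} if $|\eta_p|\le w$ on $\R^D$. Its \emph{contact set} is $T(p)=\{\theta\in\Sw:\eta_p(\theta)=1\}$. The next lemma is the argument of \cite{dDB20,DBC26} in the form we need. All proofs omitted from the main text are in Appendix \ref{app}.

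\begin{lemma}\label{lem:dual}
Let $w$ be a weight.
\begin{enumerate}
\item[(i)] For each feasible $y$ there is a certificate $p$ such that all minimisers of \eqref{eq:P} are supported on $T(p)\cup T(-p)$.
\item[(ii)] If $p$ is a certificate, every non-negative measure on $T(p)$ minimises \eqref{eq:P} for the labels that it produces.
\item[(iii)] If $p$ is a certificate and $\theta\ne\theta'$ lie in $T(p)$, then $\ip{\xt_i}{\theta}\ip{\xt_i}{\theta'}<0$ for some $i$.
\end{enumerate}
\end{lemma}

In the situation of (iii) we say that $i$ \emph{separates} $\theta$ and $\theta'$. A closed cell of the arrangement $H_1,\dots,H_n$ thus contains at most one point of $T(p)$, and $|T(p)|$ is at most \eqref{eq:cover}. Taking maxima over certificates, we also have
\begin{equation}\label{eq:sandwich}
\max_p|T(p)|\le N_w(X)\le2\max_p|T(p)|.
\end{equation}

A contact point may lie on some of the $H_i$. Its activation pattern then has to be completed by fractional entries.

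\begin{lemma}\label{lem:act}
Let $w$ be regular and let $p$ be a certificate. For each $\theta\in T(p)$ one can fix $t(\theta)\in[0,1]^n$ such that
\begin{equation}\label{eq:stat}
t_i(\theta)=1\ \text{ if }\ip{\xt_i}{\theta}>0,\qquad t_i(\theta)=0\ \text{ if }\ip{\xt_i}{\theta}<0,\qquad\sum_it_i(\theta)v_i=\nabla w(\theta).
\end{equation}
An affine subspace of $\R^n$ of dimension $m$ contains $t(\theta)$ for at most $2^m$ points $\theta\in T(p)$.
\end{lemma}

\subsection{Generic Inputs}

Given a regular weight, fix a countable real closed field $\Bbbk\subset\R$ over which it is defined. We call $X$ \emph{generic} if its $nd$ coordinates are algebraically independent over $\Bbbk$. Almost every $X$ is generic. For such $X$ any $D$ of the $\xt_i$ are linearly independent, so a non-zero $\theta$ lies on at most $d$ of the $H_i$.

We use the following standard facts \cite{BCR98,vdD98}.
\begin{itemize}
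\item A set defined by a first-order formula from $\Bbbk$-semialgebraic sets is $\Bbbk$-semialgebraic. The value at $z$ of a $\Bbbk$-semialgebraic map is algebraic over $\Bbbk(z)$.
\item A $\Bbbk$-semialgebraic set containing a point $z$ has dimension at least $\trdeg\Bbbk(z)/\Bbbk$. A semialgebraic set of measure zero lies in the zero set of a non-zero polynomial.
\item A $\Bbbk$-semialgebraic set is a finite union of cylindrical $C^1$ cells defined over $\Bbbk$. Projection to an initial block of coordinates maps each cell submersively onto a cell.
\end{itemize}

\section{Constraints Imposed by Generic Inputs}\label{sec:generic}

This section gives the two dimension counts on which the upper bound rests. We make the following assumption.
\begin{equation}\tag{G}\label{eq:G}
\text{$w$ is regular, $X$ is generic, $p$ is a certificate with all $p_i\neq0$, and $T=T(p)$.}
\end{equation}
Dividing $v_i$ by its last coordinate recovers $x_i$. Hence, however $p$ depends on $X$, the point $v=(v_1,\dots,v_n)\in\R^{nD}$ satisfies
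\begin{equation}\label{eq:trdeg}
\trdeg\Bbbk(v)/\Bbbk\ \ge\ nd=nD-n.
\end{equation}

\subsection{The rank of the contact equations}

The condition that $\eta_p$ touches $w$ near $\theta$ is an equation on $v$, whose linearisation is $t(\theta)\otimes\theta$. Let $U$ be the space of restrictions to $T$ of linear functions on $\R^D$, and view each $t_i$ as a function on $T$.

\begin{prop}\label{prop:rank}
Under \eqref{eq:G}, the tensors $t(\theta)\otimes\theta$, $\theta\in T$, span a space of dimension at most $n$. Equivalently,
\[
\dim\,(t_1U+\dots+t_nU)\le n.
\]
\end{prop}

The trivial bound is $nD$. The factor $D$ saved here is what turns $n/d$ in \eqref{eq:cover} into $n/d^2$ in \eqref{eq:answer}.

\subsection{Contact points in a small subspace}

Contact points that lie in a small subspace and have independent activation vectors impose further equations on $v$. To count them, we must discount the incidences $\theta\in H_i$ that follow from other incidences.

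\begin{defn}
Let $L\subseteq\R^D$ be a linear subspace, let $Z_L=\{i:L\subseteq H_i\}$, and let $\theta_1,\dots,\theta_m\in L$. A pair $(a,i)$ with $i\notin Z_L$ and $\theta_a\in H_i$ is \emph{redundant} if $\theta_a\in\spn\{\theta_b:b<a,\ \theta_b\in H_i\}$.
\end{defn}

\begin{prop}\label{prop:incidence}
Assume \eqref{eq:G}. Let $\dim L=r$, and let $\theta_1,\dots,\theta_m\in T\cap L$ have linearly independent vectors $t(\theta_1),\dots,t(\theta_m)$. If there are $\varrho$ redundant pairs, then
\[
(m-r)(D-|Z_L|)\le n+2mr+\varrho .
\]
\end{prop}

\section{Minimisers for generic inputs have subexponential support}\label{sec:main}

We can now state the main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge3$, $d\ge1$ and $k=\min\{d,\lfloor\sqrt n\rfloor\}$.
\begin{enumerate}
\item[(a)] For every regular weight $w$ there is a non-zero polynomial $P$ on $(\R^d)^n$ such that
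\[
N_w(X)\le\Big(\frac{Cn}{k^2}\Big)^k\le e^{2\sqrt{Cn}}\qquad\text{whenever }P(X)\ne0.
\]
\item[(b)] For the Euclidean weight there is a non-empty open set of inputs on which
\[
N(X)\ge\Big(1+\frac{n}{250k^2}\Big)^k .
\]
\end{enumerate}
\end{thm}

In particular, (a) holds almost surely whenever the inputs have a joint density, even if the labels are chosen after seeing the inputs. We prove (a) here and (b) in Section \ref{sec:lower}. The proof of (a) has three steps. We first count neurons whose hinges avoid the data. We then allow a limited number of datapoints on each hinge, which settles the case $d\le\sqrt n$. Finally we reduce higher dimensions to that case.

\paragraph{From rank to cardinality:}
The first step is a purely combinatorial statement.

\begin{lemma}\label{lem:binary}
Let $k\ge1$, let $B\subset\R^k$ be finite, and let $U$ be the space of affine functions restricted to $B$. Let $u_1,\dots,u_q$, with $q\le n$, be affine functions that have no zero in $B$ and give distinct sign vectors to distinct points of $B$. Put $t_i=\mathbf 1\{u_i>0\}$. If $\dim\sum_it_iU\le n$, then
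\[
|B|\le\big(C_0(1+n/k^2)\big)^k,\qquad C_0=25e^{11}.
\]
\end{lemma}

The idea is that shattering $l$ of the functions requires about $l^2/2$ dimensions, so one of them must contribute about $l/2$. In a greedy ordering only the first $O(n/l)$ functions contribute that much.

\paragraph{Hinges through datapoints:}
Deleting a random half of the hyperplanes removes the fractional activations from a sizeable part of $T$, while keeping that part separated.

\begin{lemma}\label{lem:hinge}
Assume \eqref{eq:G}. Let $k\ge1$, let $L$ be a subspace of dimension at most $k+1$, and let $B\subseteq T\cap L$. If each point of $B$ lies on $H_i$ for at most $z$ indices $i\notin Z_L$, then
\[
|B|\le2^{z+k+1}\big(C_0(1+n/k^2)\big)^k .
\]
\end{lemma}

\paragraph{Reduction to dimension $\sqrt n$:}
Put $s=\lceil\sqrt n\rceil$. The next two lemmas bring us to the setting of Lemma \ref{lem:hinge} with $k,z=O(s)$, at the cost of a factor $e^{O(s)}$. The first follows from Proposition \ref{prop:rank} and the second from Proposition \ref{prop:incidence}.

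\begin{lemma}\label{lem:peel}
Under \eqref{eq:G}, there is $B\subseteq T$ with $\dim\spn B\le s$ and $|T|\le2\cdot36^s(|B|+2^s)$.
\end{lemma}

\begin{lemma}\label{lem:few}
Assume \eqref{eq:G}, and let $B\subseteq T$ be non-empty with $\dim\spn B\le s$. There is a subspace $L\subseteq\spn B$ with $|B|\le e^{4000s}|B\cap L|$ for which one of the following holds:
\begin{enumerate}
\item[(i)] $|B\cap L|\le16s\,2^{4s}$;
\item[(ii)] each point of $B\cap L$ lies on $H_i$ for at most $5s$ indices $i\notin Z_L$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $X$ be generic and let $p\neq0$ be a certificate. We claim that, for an absolute constant $C_1$,
\begin{equation}\label{eq:two}
|T(p)|\le\big(C_1(1+n/d^2)\big)^d\qquad\text{and}\qquad|T(p)|\le C_1^{\lceil\sqrt n\rceil}.
\end{equation}
Both bounds increase with $n$. Deleting the inputs with $p_i=0$ preserves $T(p)$ and genericity, so we may assume \eqref{eq:G}. The first bound is Lemma \ref{lem:hinge} with $L=\R^D$ and $k=z=d$.

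For the second, take $B$ from Lemma \ref{lem:peel}. If $B$ is empty we are done; otherwise take $L$ from Lemma \ref{lem:few}. In case (ii), Lemma \ref{lem:hinge} with $k=s$ and $z=5s$ gives $|B\cap L|\le2^{6s+1}(2C_0)^s$. So $|B\cap L|\le e^{O(s)}$ in both cases, and the same follows for $|B|$ and $|T|$. This proves \eqref{eq:two}.

If $d\le\sqrt n$, use the first bound and $1+n/d^2\le2n/d^2$. Otherwise use the second, with $\lceil\sqrt n\rceil\le2k$ and $n/k^2\ge1$. In both cases $2|T(p)|\le(Cn/k^2)^k$ for an absolute $C$.

The inputs that admit a certificate violating this inequality form a semialgebraic set. It contains no generic point, so it has measure zero and lies in the zero set of a non-zero polynomial $P$. We conclude by \eqref{eq:sandwich}. The last inequality in (a) follows from $\xi\le e^\xi$ with $\xi=\sqrt{Cn}/k$.
\end{proof}

\paragraph{Penalised training:}
Since the exceptional set does not depend on the labels, the bound carries over to any loss.

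\begin{cor}
Let $w$ be regular and $P(X)\ne0$. For every function $\mathcal L:\R^n\to\R$ and every $\lambda>0$, each minimiser of
\[
\mathcal L\Big(\Big(\int\ip{\xt_i}{\theta}_+\,d\nu(\theta)\Big)_{i\le n}\Big)+\lambda\|\nu\|_{\mathrm{TV}}
\]
over $\mathcal M(\Sw)$ has at most $(Cn/k^2)^k$ atoms.
\end{cor}

\begin{proof}
As observed in \cite{dDB20}, a minimiser solves \eqref{eq:P} with its own outputs as labels.
\end{proof}

\section{The bounds are attained}\label{sec:lower}

Throughout this section $w$ is the Euclidean norm. Together with Theorem \ref{thm:main}(b), we prove that counting activation patterns is optimal for unrestricted inputs.

\begin{thm}\label{thm:worst}
Let $n\ge3$, $d\ge1$ and $k=\min\{d,n\}$. Then
\[
\Big(1+\frac{n}{250k}\Big)^k\le\max_{X\in(\R^d)^n}N(X)\le\Big(\frac{4en}{k}\Big)^k .
\]
If $d\ge n-1$, the maximum is at least $2^{n-1}$.
\end{thm}

By \eqref{eq:sandwich} it suffices to construct certificates with large contact sets. We use two simple observations. First, a function $\sum_jc_j\ip{g_j}{\cdot}_+$ whose vectors $g_j$ lie in a common open half-space takes the form $\eta_p$ after a rotation, because each $g_j$ is then a positive multiple of some $(x_j,1)$. Second, arbitrary further inputs can be added with coefficient zero, which does not change the contact set.

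\paragraph{Clusters of inputs:}
Large contact sets need exact relations among the $v_j$, and generic inputs destroy them. The relations can be restored by splitting each input into a cluster, whose coefficients then steer the sum of its vectors. Call a certificate \emph{clean} if all its entries are non-zero, $\eta_p\ge0$, and no point of $T(p)$ lies on any $H_j$.

\begin{lemma}\label{lem:stable}
For every clean certificate $p$ there is $\delta>0$ with the following property. Replace each $x_j$ by a finite cluster of inputs $x_i'$ within $\delta$ of $x_j$, with coefficients $p_i'$ that have the sign of $p_j$ and whose sum is within $\delta$ of $p_j$. Let $v_j'=\sum p_i'\xt_i'$, summed over that cluster. Suppose that
\[
\theta':=\sum_{j:\,\ip{\xt_j}{\theta}>0}v_j'
\]
is a unit vector for every $\theta\in T(p)$. Then $p'$ is a certificate, the $\theta'$ are distinct points of $T(p')$, and $\ip{\xt_i'}{\theta'}$ has the sign of $\ip{\xt_j}{\theta}$ for all $i$ in cluster $j$.
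\end{lemma}

\paragraph{A cube on the sphere:}
The first construction covers high dimensions. Its contact points are the vertices of a cube inscribed in the unit sphere.

\begin{prop}\label{prop:cube}
Let $1\le h\le d$.
\begin{enumerate}
\item[(i)] There are $h+1$ inputs with a certificate that has $2^h$ contact points.
\item[(ii)] For $n=\binom{h+2}{2}$ there is a non-empty open set of pairs $(X,y)$ for which \eqref{eq:P} has a minimiser with $2^h$ atoms, all in the contact set of one certificate. If $h\ge3$, each of these problems has a continuum of minimisers.
\end{enumerate}
\end{prop}

For example, uniqueness fails on an open set of datasets of ten points in $\R^3$.

\paragraph{A grid on the sphere:}
The second construction covers low dimensions. The equation of the sphere is linear in the squared coordinates, so the sphere contains many points whose squared coordinates lie in a short arithmetic progression. Such grids are familiar from distance problems in discrete geometry. Here we need a certificate that touches the sphere at all these points and uses only four inputs for each value of each coordinate.

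\begin{prop}\label{prop:grid}
Let $d,m\ge1$.
\begin{enumerate}
\item[(i)] There are $4Dm+1$ inputs with a certificate that has at least $m^d/D$ contact points.
\item[(ii)] For $n=D(4Dm+1)$, such a certificate exists for all $X$ in a non-empty open set.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorems \ref{thm:main}(b) and \ref{thm:worst}]
For Theorem \ref{thm:main}(b), put $M=n/k^2$. If $M\le100$, take $h=\max\{1,k-1\}$. Then $h\le d$ and $\binom{h+2}2\le n$, and Proposition \ref{prop:cube}(ii) gives $2^h\ge2^{k/2}\ge(1+M/250)^k$ contact points on an open set of inputs. If $M>100$, then $k=d$, because $n<4\lfloor\sqrt n\rfloor^2$. Take $m=\lfloor M/18\rfloor$, so that $D(4Dm+1)\le18d^2m\le n$. Proposition \ref{prop:grid}(ii) gives at least
\[
m^d/D\ge(m/2)^d\ge(1+M/250)^d
\]
contact points on an open set.

For Theorem \ref{thm:worst}, put $M=n/k$ and argue in the same way. If $M\le100$, use Proposition \ref{prop:cube}(i) with $h=\min\{d,n-1\}\ge k/2$; this also gives the bound $2^{n-1}$. If $M>100$, then $k=d$, and we use Proposition \ref{prop:grid}(i) with $m=\lfloor M/9\rfloor$, for which $4Dm+1\le9dm\le n$. The upper bound is the known one: by \eqref{eq:cover} and \eqref{eq:sandwich}, $N(X)\le4\sum_{j\le k}\binom nj\le4(en/k)^k$.
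\end{proof}

\section{Conclusions}

We have determined the largest number of neurons in a minimum-norm shallow ReLU network for all $n$ and $d$, up to an absolute constant in the base, both for arbitrary and for generic inputs. In fixed dimension both answers have order $n^d$. In high dimension they separate: special inputs allow $2^{\Theta(n)}$ neurons, and generic inputs allow $2^{\Theta(\sqrt n)}$.

Our constant $C$ is large and has not been optimised, so the gain over \eqref{eq:cover} is asymptotic. Theorem \ref{thm:main}(a) needs a regular weight that is fixed before the inputs. It therefore does not cover non-smooth weights, or the data-dependent label-noise weight also considered in \cite{dDB20}. Finally, the open sets in our lower bounds consist of tightly clustered inputs. They rule out a better almost-sure bound for Gaussian inputs, but leave open whether a polynomial bound holds with high probability.

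\begin{thebibliography}{MMN18}

\bibitem[ARS02]{ARS02}
R.~P. Anstee, L.~R\'onyai and A.~Sali.
Shattering news.
\emph{Graphs and Combinatorics}, 18:59--73, 2002.

\bibitem[Bac17]{Bac17}
F.~Bach.
Breaking the curse of dimensionality with convex neural networks.
\emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[BCC+19]{BCC19}
C.~Boyer, A.~Chambolle, Y.~De Castro, V.~Duval, F.~de Gournay and P.~Weiss.
On representer theorems and convex regularization.
\emph{SIAM Journal on Optimization}, 29:1260--1281, 2019.

\bibitem[BCR98]{BCR98}
J.~Bochnak, M.~Coste and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[BF23]{BF23}
E.~Boursier and N.~Flammarion.
Penalising the biases in norm regularisation enforces sparsity.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[CB18]{CB18}
L.~Chizat and F.~Bach.
On the global convergence of gradient descent for over-parameterized models using optimal transport.
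In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[Cov65]{Cov65}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\emph{IEEE Transactions on Electronic Computers}, 14:326--334, 1965.

\bibitem[CS89]{CS89}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II.
\emph{Discrete \& Computational Geometry}, 4:387--421, 1989.

\bibitem[DBC26]{DBC26}
L.~Del Grande, C.~Brune and M.~Carioni.
A dual certificate approach to sparsity in infinite-width shallow neural networks.
arXiv:2603.17785, 2026.

\bibitem[dDB20]{dDB20}
J.~de Dios and J.~Bruna.
On sparsity in overparametrised shallow ReLU networks.
arXiv:2006.10225, 2020.

\bibitem[DG62]{DG62}
L.~Danzer and B.~Gr\"unbaum.
\"Uber zwei Probleme bez\"uglich konvexer K\"orper von P.~Erd\H{o}s und von V.~L. Klee.
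\emph{Mathematische Zeitschrift}, 79:95--99, 1962.

\bibitem[KMP24]{KMP24}
S.~Kim, A.~Mishkin and M.~Pilanci.
Exploring the loss landscape of regularized neural networks via convex duality.
arXiv:2411.07729, 2024.

\bibitem[KS05]{KS05}
P.~Keevash and B.~Sudakov.
Set systems with restricted cross-intersections and the minimum rank of inclusion matrices.
\emph{SIAM Journal on Discrete Mathematics}, 18:713--727, 2005.

\bibitem[LJM26]{LJM26}
S.~Liang, T.~Jacobs and G.~Mont\'ufar.
Implicit bias of SGD in multivariate ReLU networks: effective width collapse.
arXiv:2607.03613, 2026.

\bibitem[MMN18]{MMN18}
S.~Mei, A.~Montanari and P.-M. Nguyen.
A mean field view of the landscape of two-layer neural networks.
\emph{Proceedings of the National Academy of Sciences}, 115:E7665--E7671, 2018.

\bibitem[MP23]{MP23}
A.~Mishkin and M.~Pilanci.
Optimal sets and solution paths of ReLU networks.
arXiv:2306.00119, 2023.

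\bibitem[PE20]{PE20}
M.~Pilanci and T.~Ergen.
Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem[Tib13]{Tib13}
R.~J. Tibshirani.
The lasso problem and uniqueness.
\emph{Electronic Journal of Statistics}, 7:1456--1490, 2013.

\bibitem[vdD98]{vdD98}
L.~van den Dries.
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem[VDP+13]{VDP13}
S.~Vaiter, C.~Deledalle, G.~Peyr\'e, J.~Fadili and C.~Dossal.
The degrees of freedom of the group Lasso for a general design.
arXiv:1212.6478.

\bibitem[WLP20]{WLP20}
Y.~Wang, J.~Lacotte and M.~Pilanci.
The hidden convex optimization landscape of two-layer ReLU neural networks: an exact characterization of the optimal solutions.
arXiv:2006.05900, 2020.

\bibitem[WP23]{WP23}
Y.~Wang and M.~Pilanci.
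Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes.
arXiv:2311.10972, 2023.

\end{thebibliography}

\appendix

\section{Additional Proofs}\label{app}

\paragraph{Proof of Lemma \ref{lem:dual}.}
(i) The optimal value $\|y\|_*$ of \eqref{eq:P} is a norm on the space of feasible labels. By Hahn--Banach there is $p$ with $\ip py=\|y\|_*$ and $|\ip p{y'}|\le\|y'\|_*$ for all feasible $y'$. Taking for $y'$ the outputs of a single $\theta\in\Sw$ shows that $p$ is a certificate. A minimiser satisfies $\int\eta_p\,d\nu=\|\nu\|_{\mathrm{TV}}$, so $|\eta_p|=1$ on its support.

(ii) If $\nu\ge0$ is carried by $T(p)$ and $\nu'$ has the same outputs, then $\|\nu\|_{\mathrm{TV}}=\int\eta_p\,d\nu=\int\eta_p\,d\nu'\le\|\nu'\|_{\mathrm{TV}}$.

(iii) Otherwise $\eta_p(\theta+\theta')=\eta_p(\theta)+\eta_p(\theta')=2>w(\theta+\theta')$. \qed

\paragraph{Proof of Lemma \ref{lem:act}.}
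Let $S=\{i:\ip{\xt_i}\theta>0\}$ and $Z=\{i:\theta\in H_i\}$. The function $w-\eta_p$ has a minimum at $\theta$, so its one-sided derivative in any direction $g$ is non-negative. That is,
\[
\Big\langle\nabla w(\theta)-\sum_{i\in S}v_i,\,g\Big\rangle\ge\sum_{i\in Z}p_i\ip{\xt_i}g_+\ge\min_{t\in[0,1]^Z}\Big\langle\sum_{i\in Z}t_iv_i,\,g\Big\rangle .
\]
By the separation theorem, $\nabla w(\theta)-\sum_{i\in S}v_i$ belongs to the compact convex set $\sum_{i\in Z}[0,1]v_i$. This gives \eqref{eq:stat}.

A finite set is \emph{antipodal} if, for any two of its points, some linear function that is non-constant on the set attains its minimum over the set at one point and its maximum at the other. An antipodal subset of $\R^m$ has at most $2^m$ points \cite{DG62}. If $i$ separates $\theta$ and $\theta'$, then $\{t_i(\theta),t_i(\theta')\}=\{0,1\}$. So the vectors $t(\theta)\in[0,1]^n$ are distinct and every set of them is antipodal. \qed

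\paragraph{Proof of Proposition \ref{prop:rank}.}
Write $T=\{\theta_1,\dots,\theta_N\}$, $S_a=\{i:\ip{\xt_i}{\theta_a}>0\}$ and $Z_a=\{i:\theta_a\in H_i\}$. Consider the $\Bbbk$-semialgebraic set of all $(v',\theta_1',\dots,\theta_N')\in\R^{nD}\times\R^{ND}$ such that, for every $a$,
\[
w(\theta_a')=1,\qquad\sum_{i\in S_a}\ip{v_i'}{\theta_a'}=1,\qquad\ip{v_i'}{\theta_a'}=0\quad(i\in Z_a).
\]
It contains $(v,\theta_1,\dots,\theta_N)$. Decompose it into $C^1$ cells over $\Bbbk$ and take the cell containing this point. That cell projects submersively onto a cell containing $v$, which has dimension at least $nD-n$ by \eqref{eq:trdeg}. So the components $\dot v$ of the tangent vectors $(\dot v,\dot\theta_1,\dots,\dot\theta_N)$ at our point fill a subspace of codimension at most $n$.

Differentiate the equations along such a tangent vector. The first gives $\ip{\nabla w(\theta_a)}{\dot\theta_a}=0$. Add the derivative of the second to the derivatives of the remaining ones multiplied by $t_i(\theta_a)$. This gives
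\[
\sum_it_i(\theta_a)\ip{\dot v_i}{\theta_a}+\Big\langle\sum_it_i(\theta_a)v_i,\,\dot\theta_a\Big\rangle=0 .
\]
The last term vanishes by \eqref{eq:stat}. Hence every $t(\theta_a)\otimes\theta_a$ is orthogonal to every $\dot v$, which proves the first assertion. The matrix with these tensors as rows has column space $\sum_it_iU$, which gives the second. \qed

\paragraph{Proof of Proposition \ref{prop:incidence}.}
Let $z$ be the number of all pairs $(a,i)$ with $\theta_a\in H_i$. Put $L_i=L$ for $i\in Z_L$, and $L_i=\spn\{\theta_a:\theta_a\in H_i\}$ otherwise. Then
\begin{equation}\label{eq:Li}
\sum_i\dim L_i=r|Z_L|+(z-m|Z_L|)-\varrho .
\end{equation}

Let $F$ be the field generated over $\Bbbk$ by the entries of a basis of $L$, the coordinates of the $\theta_a$ in that basis, and the entries of the vectors $t(\theta_a)$ and $\nabla w(\theta_a)$. In total, at most $z$ entries of the $t(\theta_a)$ differ from $0$ and $1$. Also $\nabla w(\theta_a)$ is algebraic over $\Bbbk(\theta_a)$. Therefore $\trdeg F/\Bbbk\le rD+mr+z$.

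The point $v$ solves the following linear system, which is defined over $F$:
\[
\sum_it_i(\theta_a)v_i=\nabla w(\theta_a)\quad(a\le m),\qquad v_i\perp L_i\quad(i\le n).
\]
Its row space in $\R^n\otimes\R^D$ is $\sum_at(\theta_a)\otimes\R^D+\bigoplus_ie_i\otimes L_i$. The second summand lies in $\R^n\otimes L$. The image of the first in $\R^n\otimes(\R^D/L)$ has dimension $m(D-r)$, because the $t(\theta_a)$ are independent. So the system has rank at least $m(D-r)+\sum_i\dim L_i$, and $\trdeg F(v)/F$ is at most $nD$ minus this number. By \eqref{eq:trdeg},
\[
nD-n\le(rD+mr+z)+nD-m(D-r)-\sum_i\dim L_i .
\]
Substituting \eqref{eq:Li} gives the claim. \qed

\paragraph{Proof of Lemma \ref{lem:binary}.}
Say that $Q\subseteq B$ \emph{shatters} $I\subseteq\{1,\dots,q\}$ if $(t_i)_{i\in I}$ takes all $2^{|I|}$ values on $Q$. A proper affine subspace of $\R^I$ misses some open orthant. So in this case $(u_i)_{i\in I}$ maps the affine hull of $Q$ onto $\R^I$, and
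\begin{equation}\label{eq:vc}
|I|+1\le\dim U|_Q\le k+1 .
\end{equation}

\emph{Step 1: shattering requires rank.} If $Q$ shatters $I$ and $|I|=l$, then
\begin{equation}\label{eq:tri}
\dim\sum_{i\in I}t_iU|_Q\ge\frac{l(l+1)}2 .
\end{equation}
To see this, fix $i\in I$ and split $Q$ into $Q_0,Q_1$ according to the value of $t_i$. Both parts shatter $I\setminus\{i\}$. The space $t_iU|_Q$ vanishes on $Q_0$ and has dimension $\dim U|_{Q_1}\ge l$ by \eqref{eq:vc}. By induction, the restriction of the whole sum to $Q_0$ has dimension at least $l(l-1)/2$. Adding these gives \eqref{eq:tri}.

\emph{Step 2: a greedy order.} Put $F_j=\sum_{i\le j}t_iU$. Number the functions successively, choosing the $j$-th among the remaining ones to maximise $\rho_j=\dim F_j-\dim F_{j-1}$. Then $\rho_1\ge\rho_2\ge\cdots$ and $\sum_j\rho_j\le n$. Hence each $t_iU$ with $i\ge j$ has dimension at most $\rho_j\le n/j$ modulo $F_{j-1}$.

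Suppose that $t_1,\dots,t_{j-1}$ are constant on $Q$, and that $Q$ shatters a set of $l$ indices, all at least $j$. Then $F_{j-1}|_Q\subseteq U|_Q$, so \eqref{eq:tri} gives $l(l+1)/2\le k+1+ln/j$. Consequently
\begin{equation}\label{eq:early}
l\ge2\sqrt{k+1}\quad\Longrightarrow\quad j\le4n/l .
\end{equation}

\emph{Step 3: order shattering \cite{ARS02}.} There is a family $\Delta$ of exactly $|B|$ index sets with the following property. For all $I\in\Delta$ and $j\le q$, the set $I\cap\{j,\dots,q\}$ is shattered by a subset of $B$ on which $t_1,\dots,t_{j-1}$ are constant.

We recall the construction, which applies to any set of distinct binary vectors and proceeds by induction on their length. The empty set receives the empty family, and a single vector of length zero receives $\{\emptyset\}$. In general, split the set according to $t_1$, and let $\Delta_0,\Delta_1$ be the families of the two parts on the indices $2,\dots,q$. Put
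\[
\Delta=\Delta_0\cup\Delta_1\cup\{I\cup\{1\}:I\in\Delta_0\cap\Delta_1\}.
\]
Then $|\Delta|=|\Delta_0|+|\Delta_1|$. The property is inherited for $j\ge2$. It holds for $j=1$ because, if both parts shatter $I$, their union shatters $I\cup\{1\}$.

\emph{Step 4: counting.} Let $\gamma=(1+n/k^2)^{-1}$ and $\varphi(j)=\gamma(1+jk/n)^{-2}$. Comparison with an integral gives $\sum_{j\ge1}\varphi(j)\le\gamma n/k\le k$. Thus
\begin{equation}\label{eq:gen}
\sum_{I\in\Delta}\prod_{j\in I}\varphi(j)\le\prod_{j\le q}(1+\varphi(j))\le e^k .
\end{equation}
Each $I\in\Delta$ has at most $k$ elements, by \eqref{eq:vc}. Its $l$-th largest element is at most $n$, and by Step 3 and \eqref{eq:early} it is at most $4n/l$ when $l\ge2\sqrt{k+1}$. Therefore
\[
\prod_{j\in I}\varphi(j)^{-1}\le\gamma^{-k}(1+k)^{4\sqrt{k+1}}\prod_{l=1}^k\Big(1+\frac{4k}l\Big)^2\le\gamma^{-k}e^{8k}(5e)^{2k},
\]
where we used $\log(1+k)\le\sqrt{1+k}$ and $k^k/k!\le e^k$. Together with \eqref{eq:gen} this gives $|B|=|\Delta|\le(25e^{11}/\gamma)^k$. \qed

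\paragraph{Proof of Lemma \ref{lem:hinge}.}
Discard the indices in $Z_L$, since they separate no two points of $B$. Choose a linear function $\ell$ on $L$ that is positive on a subset $B_1$ containing at least half of $B$. Replace each $\theta\in B_1$ by $\theta/\ell(\theta)$, keeping its vector $t(\theta)$. This changes neither signs nor the rank of the tensors $t(\theta)\otimes\theta$. We can now regard $B_1$ as a subset of $\R^k$, and the functions $\ip{\xt_i}{\cdot}$ as affine functions $u_i$ on $\R^k$. Let $Z(\theta)=\{i:u_i(\theta)=0\}$, so that $|Z(\theta)|\le z$.

Perturb the $u_i$ to affine functions $\hat u_i$, no $k+1$ of which have a common zero, in such a way that $\hat u_i(\theta)$ has the sign of $u_i(\theta)$ whenever $\theta\in B_1$ and $i\notin Z(\theta)$. For $\theta\in B_1$, let $\pi_\theta$ be the point of least norm in the polyhedron
\[
\{\xi\in\R^k:\ u_i(\theta)\hat u_i(\xi)\ge0\ \text{ for all }i\notin Z(\theta)\},
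\]
which contains $\theta$. The set $I(\theta)=\{i\notin Z(\theta):\hat u_i(\pi_\theta)=0\}$ of active constraints has at most $k$ elements.

For a set $J$ of indices, let
\[
B_J=\{\theta\in B_1:\ I(\theta)\subseteq J,\ Z(\theta)\cap J=\emptyset\}.
\]
If $J$ is uniformly random, each $\theta\in B_1$ belongs to $B_J$ with probability at least $2^{-k-z}$. Fix $J$ with $|B_J|\ge2^{-k-z}|B_1|$.

For $\theta\in B_J$, the point $\pi_\theta$ is still the point of least norm when only the constraints in $J$ are kept, because the discarded constraints are inactive. So if $\theta,\theta'\in B_J$ have the same signs on $J$, then $\pi_\theta=\pi_{\theta'}$. Suppose that $\theta\ne\theta'$, and let $i$ separate them. Then $\hat u_i(\pi_\theta)$ is both non-negative and non-positive. Hence $i\in I(\theta)\subseteq J$, a contradiction.

The functions $u_i$, $i\in J$, therefore have no zero in $B_J$ and give its points distinct sign vectors. On $B_J$ we have $t_i=\mathbf 1\{u_i>0\}$ for $i\in J$. By Proposition \ref{prop:rank}, Lemma \ref{lem:binary} applies to $B_J$. Since $|B|\le2^{z+k+1}|B_J|$, the result follows. \qed

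\paragraph{Proof of Lemma \ref{lem:peel}.}
Let $W=\spn\{1,t_1,\dots,t_n\}$ and $E=U+\sum_it_iU$, as spaces of functions on $T$. Then $E$ contains every product of an element of $U$ with an element of $W$. Each contact point is active at some input, so $\sum_it_i>0$ on $T$. By Proposition \ref{prop:rank}, $\dim U=\dim(\sum_it_i)U\le n$, and so $\dim E\le2n$. For $A\subseteq T$ put $R(A)=\dim E|_A$.

If $|A|\ge2$, choose $i$ separating two points of $A$. The sets
\[
A\cap\{t_i=1\},\qquad A\cap\{t_i=0\},\qquad A\cap H_i
\]
are proper subsets of $A$ and cover $A$. Let $A'$ be the largest, so that $|A'|\ge|A|/3$. In the three respective cases, $A'$ is exactly the zero set in $A$ of $1-t_i$, of $t_i$, or of $\ip{\xt_i}\cdot$. The corresponding subspace $(1-t_i)U$, $t_iU$ or $\ip{\xt_i}\cdot W$ of $E$ vanishes on $A'$. Hence
\begin{equation}\label{eq:drop}
R(A)-R(A')\ge\begin{cases}\dim U|_{A\setminus A'}&\text{in the first two cases,}\\ \dim W|_{A\setminus A'}&\text{in the third.}\end{cases}
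\end{equation}

If $|T|<2\cdot36^s$, take $B=\emptyset$. Otherwise iterate $A\mapsto A'$, starting from $T$. Group the steps into rounds, ending a round as soon as the current set has at most half the size it had when the round began. Each round keeps more than one sixth of its points, so at least $2s$ rounds can be completed. In one of the first $2s$ rounds, $R$ drops by at most $2n/(2s)\le s$. That round removes at least $|T|/(2\cdot36^s)$ points.

Let $B$ consist of the points that this round removes in steps of the first two kinds, and $B'$ of those that it removes in steps of the third kind. Summing \eqref{eq:drop} gives $\dim\spn B=\dim U|_B\le s$ and $\dim W|_{B'}\le s$. The latter inequality places $t(B')$ in a subspace of dimension at most $s$, so $|B'|\le2^s$ by Lemma \ref{lem:act}. \qed

\paragraph{Proof of Lemma \ref{lem:few}.}
Put $m=4s$ and $K=1000m$. Choose a non-zero subspace $L\subseteq\spn B$ that maximises
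\[
|B\cap L|\,\frac{(\dim L)!}{K^{\dim L}},
\]
and write $r=\dim L\le s$ and $B'=B\cap L$. We have $1\le K^j/j!\le e^K$ for $j\le s$, so comparison with $\spn B$ gives $|B|\le e^K|B'|$. Comparison with the subspaces of $L$ gives
\begin{equation}\label{eq:spread}
|B'\cap L'|\le(r/K)^{\,r-\dim L'}\,|B'|\qquad\text{for every subspace }L'\subseteq L.
\end{equation}

Suppose that (i) fails, so that $|B'|>4m2^m$. Put $D'=D-|Z_L|$. By genericity, each point of $B'$ lies on $H_i$ for fewer than $D'$ indices $i\notin Z_L$. It suffices to prove that $D'\le5s$.

Draw $\theta_1,\dots,\theta_m$ independently and uniformly from $B'$. By Lemma \ref{lem:act}, $t(\theta_a)$ lies in the span of its predecessors with probability at most $2^m/|B'|$. So the $t(\theta_a)$ are linearly dependent with probability less than $1/4$.

If $(a,i)$ is redundant, then one of two events occurs.
\begin{itemize}
\item The point $\theta_a$ lies in the span of at most $r/2$ of the other samples. This event does not depend on $i$. By \eqref{eq:spread} and a union bound, its probability is at most
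\[
\sum_{j\le r/2}\binom mj\Big(\frac rK\Big)^{r/2}\le\Big(\frac{2em}r\cdot\frac rK\Big)^{r/2}\le\sqrt{2e/1000}.
\]
\item More than $r/2$ of the other samples lie on $H_i$. This event is independent of $\theta_a$. Since $i\notin Z_L$, each sample lies on $H_i$ with probability at most $r/K$, by \eqref{eq:spread}. By Markov's inequality the event has probability at most $2m/K=2/1000$.
\end{itemize}
The expected number of redundant pairs is therefore at most $mD'(\sqrt{2e/1000}+2/1000)<mD'/8$. So $\varrho\le mD'/4=sD'$ with probability at least $1/2$.

Some sample thus has independent activation vectors and $\varrho\le sD'$. For this sample, Proposition \ref{prop:incidence} gives $3sD'\le s^2+8s^2+sD'$. Hence $D'\le5s$. \qed

\paragraph{Proof of Lemma \ref{lem:stable}.}
On the unit sphere $\nabla w(\theta)=\theta$. So \eqref{eq:stat} shows that each $\theta\in T(p)$ is the sum of the $v_j$ with $\ip{\xt_j}\theta>0$. In particular $\theta'\to\theta$ as $\delta\to0$.

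Choose disjoint open spherical caps around the points of $T(p)$, with closures that meet no $H_j$. On the rest of the sphere, $0\le\eta_p\le1-\gamma$ for some $\gamma>0$. The coefficients in a cluster have a common sign, so $\eta_{p'}\to\eta_p$ uniformly on the sphere as $\delta\to0$. Hence $|\eta_{p'}|<1$ outside the caps when $\delta$ is small. On the cap around $\theta$, and for small $\delta$, the function $\ip{\xt_i'}\cdot$ has the sign of $\ip{\xt_j}\theta$ for every $i$ in cluster $j$. So $\eta_{p'}=\ip{\theta'}\cdot$ on that cap. This function is at most $1$ in absolute value, and it equals $1$ at the unit vector $\theta'$, which lies in the cap. \qed

\paragraph{Proof of Proposition \ref{prop:cube}.}
(i) Let $e_0,\dots,e_h\in\R^D$ be orthonormal, and put $\alpha=\sqrt{15}/4$ and $\beta=1/(4\sqrt h)$. Define
\[
v_0=\alpha e_0-\beta\sum_{j=1}^he_j,\qquad v_j=2\beta e_j\quad(1\le j\le h).
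\]
These vectors are linearly independent, so they lie in an open half-space. Consider
\[
\eta(\theta)=\sum_{j=0}^h\ip{v_j}\theta_+=\max_{A\subseteq\{0,\dots,h\}}\Big\langle\sum_{j\in A}v_j,\theta\Big\rangle .
\]
The sums that omit $v_0$ have norm at most $1/2$. The others are the unit vectors
\[
\theta_S=v_0+\sum_{j\in S}v_j=\alpha e_0+\beta\sum_{j\in S}e_j-\beta\sum_{j\in\{1,\dots,h\}\setminus S}e_j,\qquad S\subseteq\{1,\dots,h\}.
\]
So $\eta$ defines a certificate whose contact points are exactly the $\theta_S$. We have $\ip{v_0}{\theta_S}\ge7/8$. For $j\ge1$, $\ip{v_j}{\theta_S}$ equals $2\beta^2$ if $j\in S$ and $-2\beta^2$ otherwise. The certificate is therefore clean.

(ii) After a rotation, write $v_j=p_j\xt_j$ with $p_j>0$. The inputs $x_0,\dots,x_h$ are affinely independent. Replace $x_j$ by the $j+1$ vertices of a $j$-simplex in the affine hull of $x_0,\dots,x_j$, with barycentre $x_j$ and diameter less than the $\delta$ of Lemma \ref{lem:stable}. Give each vertex the coefficient $p_j/(j+1)$. This defines $n=\binom{h+2}2$ inputs $X^\circ$ with coefficients $p^\circ$.

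For $(X',p')$ near $(X^\circ,p^\circ)$, let $v_0',\dots,v_h'$ be the cluster sums and $G$ their Gram matrix. Put
\[
\theta_S'=v_0'+\sum_{j\in S}v_j',\qquad F_S(X',p')=\tfrac12|\theta_S'|^2 .
\]
At $X'=X^\circ$, the map $p'\mapsto(v_0',\dots,v_h')$ is a linear isomorphism onto $\prod_j\spn\{v_0,\dots,v_j\}$, and it sends $p^\circ$ to $(v_0,\dots,v_h)$. By the Cholesky factorisation, $p'\mapsto G$ is then a local diffeomorphism at $p^\circ$ onto an open set of symmetric matrices.

Each $F_S$ is a linear function of $G$. Those with $|S|\le2$ are linearly independent: when they are ordered by $|S|$, each involves a new entry $G_{00}$, $G_{jj}$ or $G_{jl}$. Moreover $F_S$ is a polynomial of degree at most two in the indicator vector of $S$. So every $F_S$ is a fixed linear combination of those with $|S|\le2$, with coefficients summing to one.

Fix $c_S=1$ for $|S|>2$, and consider the system
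\begin{equation}\label{eq:kkt}
\sum_Sc_S\nabla_{p'}F_S(X',p')=y,\qquad F_S(X',p')=\tfrac12\quad(|S|\le2)
\end{equation}
in the unknowns $p'$ and $(c_S)_{|S|\le2}$. For $X'=X^\circ$ and a suitable $y=y^\circ$, it is solved by $p'=p^\circ$ and $c_S=1$. Its Jacobian there is
\[
\begin{pmatrix}Q&J^\top\\J&0\end{pmatrix}.
\]
Here the rows of $J$ are the gradients $\nabla_{p'}F_S$ with $|S|\le2$, which are independent. The matrix $Q$ represents the quadratic form $p'\mapsto\sum_S|\theta_S'|^2$, which is positive definite because the $\theta_S'$ determine the $v_j'$ and hence $p'$. So the Jacobian is invertible. By the implicit function theorem, \eqref{eq:kkt} has a solution with $p'$ near $p^\circ$ and all $c_S>0$, for every $(X',y)$ near $(X^\circ,y^\circ)$.

At such a solution all $F_S$ equal $1/2$. By Lemma \ref{lem:stable}, $p'$ is a certificate, the $\theta_S'$ are $2^h$ distinct contact points, and $\theta'_S$ is active exactly on the clusters indexed by $S\cup\{0\}$. The last fact gives $\nabla_{p'}F_S=(\ip{\xt_i'}{\theta_S'}_+)_{i\le n}$. Hence $\sum_Sc_S\delta_{\theta_S'}$ produces the labels $y$, and it is a minimiser by Lemma \ref{lem:dual}(ii).

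If $h\ge3$, the $2^h$ gradients span at most $1+h+\binom h2<2^h$ dimensions. Moving $(c_S)$ slightly along a linear relation among them preserves positivity and the labels. Each resulting measure is again a minimiser. \qed

\paragraph{Proof of Proposition \ref{prop:grid}.}
(i) \emph{The points.} Some value $\sigma$ of the coordinate sum is taken at least $m^D/(Dm)$ times on $\{1,\dots,m\}^D$. Put
\[
\Lambda=\{1,\dots,m\}-\sigma/D,\qquad\mathcal K=\Big\{\kappa\in\Lambda^D:\sum_j\kappa_j=0\Big\}.
\]
Then $|\mathcal K|\ge m^d/D$, and $\sum_j\kappa_j$ is an integer for every $\kappa\in\Lambda^D$.

Let $a=D^{-1/2}$, let $\omega=(a,\dots,a)$, which is a unit vector, and let $\ell=\ip\omega\cdot$. In what follows $\varepsilon>0$ is small, and implied constants depend only on $D$ and $m$. For $\lambda\in\Lambda$ and $\kappa\in\mathcal K$ define
\[
a_\lambda=\sqrt{a^2+2a\varepsilon\lambda}=a+\varepsilon\lambda+O(\varepsilon^2),\qquad\theta^\kappa=(a_{\kappa_1},\dots,a_{\kappa_D}).
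\]
The $\theta^\kappa$ are distinct unit vectors, and $\ell(\theta^\kappa)=1+O(\varepsilon^2)$.

\emph{The function.} Let $I_\lambda\subset I_\lambda'$ be the closed intervals with centre $a_\lambda$ and radii $\varepsilon/(4D)$ and $\varepsilon/(2D)$. The $I_\lambda'$ are pairwise disjoint. Let $\psi_\lambda:\R\to\R$ be the continuous function that vanishes outside $I_\lambda'$, equals $\frac1{4D}+(a_\lambda-a)\xi$ for $\xi\in I_\lambda$, and is affine on each of the two remaining intervals. Then
\begin{equation}\label{eq:bump}
0\le\psi_\lambda(\xi)\le\frac1{4D}+(a_\lambda-a)\xi=\frac1{4D}+O(\varepsilon)\qquad(\xi\in I_\lambda').
\end{equation}
We can write $\psi_\lambda(\xi)=\sum_{q=1}^4c_{\lambda q}(\xi-b_{\lambda q})_+$ with $c_{\lambda q}\ne0$ and $b_{\lambda q}=a+O(\varepsilon)$. Since $\psi_\lambda$ has compact support, $\sum_qc_{\lambda q}=\sum_qc_{\lambda q}b_{\lambda q}=0$. With $e_1,\dots,e_D$ the standard basis, it follows that
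\[
\Psi_{j\lambda}(\theta)=\sum_{q=1}^4c_{\lambda q}\ip{e_j-b_{\lambda q}\omega}\theta_+
\]
is an even function of $\theta$. It equals $|\ell(\theta)|\,\psi_\lambda(\theta_j/\ell(\theta))$ when $\ell(\theta)\ne0$, and it vanishes when $\ell(\theta)=0$. Define
\[
\eta=\tfrac34\,\ell_++\sum_{j=1}^D\sum_{\lambda\in\Lambda}\Psi_{j\lambda}\ \ge0 .
\]

This is a combination of $4Dm+1$ ReLUs, and their vectors can be placed in a common open half-space. Indeed, choose $g$ with $\ip g\omega>0$ and $\ip g{e_j-a\omega}\ne0$ for all $j$. For small $\varepsilon$, the four vectors in $\Psi_{j\lambda}$ lie strictly on one side of $g^\perp$. If it is the negative side, negate all four. This does not change the even function $\Psi_{j\lambda}$.

\emph{The contact set.} Where $\ell\le0$, \eqref{eq:bump} gives $\eta(\theta)\le(\frac14+O(\varepsilon))|\theta|$. By homogeneity it remains to consider $\ell(\theta)=1$. There $|\theta|\ge1$ and $\sum_j(\theta_j-a)=0$.

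If some coordinate $\theta_j$ lies in none of the $I_\lambda'$, then
\[
\eta(\theta)\le\frac34+\frac{D-1}{4D}+O(\varepsilon)<1\le|\theta|.
\]
Otherwise there is $\kappa\in\Lambda^D$ with $\theta_j\in I_{\kappa_j}'$ for all $j$. Summing over $j$ gives $|\varepsilon\sum_j\kappa_j|\le\varepsilon/2+O(\varepsilon^2)$. The integer $\sum_j\kappa_j$ must vanish, so $\kappa\in\mathcal K$. By \eqref{eq:bump},
\[
\eta(\theta)\le1+\sum_j(a_{\kappa_j}-a)\theta_j=\ip{\theta^\kappa}\theta\le|\theta| .
\]
Equality throughout requires $\theta=\theta^\kappa/\ell(\theta^\kappa)$. Conversely, for every $\kappa\in\mathcal K$ the $j$-th coordinate of this point is $a_{\kappa_j}+O(\varepsilon^2)$, which is interior to $I_{\kappa_j}$. So equality holds at this point, and the point lies on none of the hyperplanes. Thus $\eta$ defines a clean certificate with contact set $\{\theta^\kappa:\kappa\in\mathcal K\}$.

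(ii) After a rotation, write this function as $\eta_p$. Replace each input $x_j$ by the $D$ vertices of a $d$-simplex that has diameter less than $\delta$ and contains $x_j$ in its interior, with $\delta$ from Lemma \ref{lem:stable}. These conditions define a non-empty open set of configurations of $D(4Dm+1)$ inputs. Give each vertex the coefficient $p_j$ times the corresponding barycentric coordinate of $x_j$. Then $v_j'=v_j$ exactly, so $\theta'=\theta$ for every $\theta\in T(p)$, and Lemma \ref{lem:stable} applies. \qed

\end{document}
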